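# A Short Proof of the $O(n\log^2 n)$ Bound for the Characteristic Polynomial of a Threshold Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fürer showed that the characteristic polynomial of an $n$-vertex threshold graph can be computed from its defining bit sequence with $O(n\log^2 n)$ arithmetic operations, using the Fast Fourier Transform. We give a simpler proof. If a variable $t$ is added to every matrix entry, then a new vertex with bit $b$ multiplies the determinant by $\lambda+t$ modulo $(t-b)^2$. This rule is read off from the definition of the determinant, and it replaces Fürer's derivation of a three-term recurrence. The same rule gives the same time bound for cographs given by their cotrees. For threshold graphs we also obtain $O(n^2\log n)$ bit operations, within a logarithmic factor of the worst-case output length.

**Keywords:** Threshold Graphs, Cographs, Characteristic Polynomial, Algebraic Algorithms

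## 1 Introduction

A graph $G$ with $n$ vertices and adjacency matrix $A$ has the characteristic polynomial $\chi(G,\lambda)=\det(\lambda I-A)$. In general, it is computed with the help of fast matrix multiplication [12], while for trees $O(n\log^2 n)$ operations suffice [5]. For threshold graphs, Jacobs, Trevisan and Tura [9] obtained quadratic time by diagonalization, and Fürer [6] lowered the time to $O(n\log^2 n)$. Later, Lazzarin, Márquez and Tura [13] derived an explicit formula by reducing a quotient matrix to tridiagonal form. Here we reprove Fürer's bound, including its extension to weighted matrices.

Outside Section 4, time means the number of arithmetic operations on complex numbers, with roots of unity available for the Fast Fourier Transform (FFT). The main proof quotes just one result, which [6] also uses: two polynomials of degree at most $k$, where $k\ge2$, can be multiplied in time $O(k\log k)$ [2, Chap. 2].

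A threshold graph [3, 8] on the vertices $1,\dots,n$ is given by bits $b_1,\dots,b_{n-1}$. Two vertices $i<j$ are adjacent exactly when $b_i=1$. So vertex $i$ is adjacent to all later vertices or to none of them. This is the numbering of [6]. See [14] for applications and [15] for a survey of spectral results.

The simplest earlier proof that we know is Fürer's own. He transforms the matrix by a row and a column operation, computes the new entries, and expands twice by minors. This gives a recurrence of second order, which he converts into a product of $2\times2$ matrices and evaluates by balanced multiplication. We keep the balanced multiplication and replace the derivation before it. Our recurrence has first order from the start, and its proof needs neither the entries of a transformed matrix nor an off-diagonal minor. It only uses the fact that a permutation which leaves a set of vertices must also enter it. For this reason it applies to cographs as well, a case left open in [6].

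The ingredients are classical. Adding a variable to all entries of a determinant is an old device [16, Part VII], and it appears in spectral graph theory in the work of Johnson and Newman [11]. Our congruence can be seen as a compact form of the known formulas for the characteristic polynomials of unions and joins [4, Chap. 2]. We prove it directly.

Section 2 derives the congruence, and Section 3 completes the proof of the time bound. Sections 4 and 5 are supplements on bit complexity and cographs. Section 6 lists open problems.

## 2 A Congruence for Weighted Threshold Graph Matrices

Weights cause no extra work, so let $b_1,\dots,b_{n-1}$ and $d_1,\dots,d_n$ be arbitrary complex numbers, and put $b_n=0$. As in [6], the *weighted threshold graph matrix* $M$ has the entries
$$M_{ii}=d_i,\qquad M_{ij}=b_{\min(i,j)}\quad(i\ne j).$$
The adjacency matrix of a threshold graph is the case $b_i\in\{0,1\}$, $d_i=0$.

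Let $J$ denote the all-ones matrix and $t$ a new variable. Define $F_i$ as the determinant of the submatrix of $\lambda I-M+tJ$ formed by the rows and columns $i,\dots,n$, and put $F_{n+1}=1$. Thus
$$
F_i=\det\begin{pmatrix}
\lambda-d_i+t & t-b_i&\cdots&t-b_i\\
t-b_i&&&\\
\vdots&&N&\\
t-b_i&&&
\end{pmatrix},
\qquad\text{where }\det N=F_{i+1}.
$$

Write this determinant as a sum over permutations. The terms that use the upper left entry add up to $(\lambda-d_i+t)F_{i+1}$. Every other term takes one factor $t-b_i$ from the first row and another from the first column, so it is divisible by $(t-b_i)^2$.

Moreover, $F_i$ has degree at most 1 in $t$, because subtracting the first row from the other rows removes $t$ from them. Hence $F_i$ is the remainder of $(\lambda-d_i+t)F_{i+1}$ on division by the monic polynomial $(t-b_i)^2$ in $t$. We have proved the following.

**Theorem 1.** *For every $n\times n$ weighted threshold graph matrix and $1\le i\le n$,*
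$$F_i=(\lambda-d_i+t)\,F_{i+1}\ \bmod\ (t-b_i)^2. \qquad\square$$

For example, the bits $(1,0)$ define the path on three vertices. We get $F_3=\lambda+t$, then $F_2=\lambda^2+2\lambda t$, and finally $F_1=\lambda^3-2\lambda+(3\lambda^2+4\lambda)t$. Setting $t=0$ leaves the characteristic polynomial $\lambda^3-2\lambda$.

## 3 Computation of the Characteristic Polynomial

Identify $p+qt$, where $p$ and $q$ are polynomials in $\lambda$, with the column $(p,q)^T$. Multiplication by $\lambda-d_i+t$ modulo $(t-b_i)^2$ is a linear map on these columns. Since $t^2\equiv 2b_it-b_i^2$, its matrix is
$$
C_i=\begin{pmatrix}\lambda-d_i&-b_i^2\\ 1&\lambda-d_i+2b_i\end{pmatrix}.
$$
Theorem 1 now says that $F_1=C_1\cdots C_n\,(1,0)^T$. The first coordinate of $F_1$ is its value at $t=0$, which is $\det(\lambda I-M)$.

**Theorem 2.** *The characteristic polynomial of a weighted threshold graph matrix is the upper left entry of $C_1C_2\cdots C_n$.* $\square$

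The main result of [6] follows.

**Corollary 1.** *Given $b_1,\dots,b_{n-1}$ and $d_1,\dots,d_n$, the characteristic polynomial of the weighted threshold graph matrix can be computed with $O(n\log^2 n)$ arithmetic operations. In particular, this holds for a threshold graph given by its bit sequence.*

*Proof.* The entries of each $C_i$ have degree at most 1 in $\lambda$, so a product of $k$ consecutive factors has entries of degree at most $k$. Compute such a product by splitting it into two halves, computing these recursively, and multiplying the results. The last step takes eight multiplications and four additions of polynomials, hence time $O(k\log k)$. The recursion has $O(\log n)$ levels, and the values of $k$ on one level add up to at most $n$. Each level therefore costs $O(n\log n)$. $\square$

If a number is substituted for $\lambda$, the product takes only $O(n)$ operations. The choice $\lambda=0$ recovers the linear time determinant algorithm of [6].

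The congruence also explains Fürer's matrices. Let all $d_i=0$, and put $u=\lambda+t$ and $c=\lambda+b_i$. Step $i$ is then multiplication by $u$ modulo $(u-c)^2$. The companion matrix of this square is $\left(\begin{smallmatrix}2c&-c^2\\1&0\end{smallmatrix}\right)$, which is the matrix of his recurrence applied to $\lambda I-A$. So for graphs, the two proofs lead to the same algorithm, up to transposition and a change of basis.

## 4 Bit Complexity

We return to $b_i\in\{0,1\}$ and $d_i=0$. Harvey and van der Hoeven [7] proved that a multitape Turing machine can multiply two $m$-bit integers in $O(m\log m)$ steps. As in [6], we apply integer multiplication to polynomials by packing their coefficients into long integers [17].

**Corollary 2.** *A multitape Turing machine can compute the characteristic polynomial of a threshold graph from its bit sequence in $O(n^2\log n)$ steps.*

*Proof.* For a matrix of polynomials, add up the absolute values of all coefficients of all entries. This norm is submultiplicative, and it is at most 6 for each $C_i$. Thus all coefficients in a product of at most $k$ factors have absolute value at most $6^k<2^{3k}$.

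To combine the two halves of a product of $k$ factors, substitute $\lambda=2^{3k+1}$ and multiply the two integer matrices. The coefficients of the result are the digits of its entries in base $2^{3k+1}$, with digits taken from $[-2^{3k},2^{3k})$. These integers have $O(k^2)$ bits, and packing and unpacking take time linear in that length. So the step costs $O(k^2\log k)$. Level $r$ of the recursion, counted from the top, costs $O(2^{-r}n^2\log n)$. Summing over $r$ gives the claim. $\square$

This is optimal up to a factor of $O(\log n)$. In $\chi(K_n,\lambda)=(\lambda-n+1)(\lambda+1)^{n-1}$, the coefficient of $\lambda^{n-k}$ is $-(k-1)\binom nk$. It has $\Omega(n)$ bits for $n/3\le k\le 2n/3$, so the output has $\Omega(n^2)$ bits.

The arXiv version of [6] gives the bound $n^2\log^2 n\,2^{O(\log^* n)}$. It allows for coefficients of $\Theta(n\log n)$ bits, on the grounds that the constant term for $K_n$ counts derangements. That count is in fact the permanent of the adjacency matrix, and the constant term is $1-n$. We save the factor $\log n$ by the sharper estimate of the coefficients, and the remaining factor by [7].

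## 5 Extension to Cographs

A cograph is built from single vertices by disjoint unions and joins. The join of two graphs is their disjoint union together with all edges between them. A *cotree* records the construction as a binary tree. Its leaves are the vertices, and each inner node has the label $b=0$ for a union or $b=1$ for a join.

For a graph $G$, put $F_G=\det(\lambda I-A+tJ)$. As before, $F_G$ has degree at most 1 in $t$. Let $G$ be the union or join of $H$ and $K$, so that all matrix entries between $H$ and $K$ equal $t-b$. The permutations that preserve the vertex set of $H$ contribute $F_HF_K$. Every other permutation sends a vertex of $H$ into $K$ and a vertex of $K$ into $H$, so its term is divisible by $(t-b)^2$.

**Theorem 3.** *If $G$ is the disjoint union $(b=0)$ or the join $(b=1)$ of the graphs $H$ and $K$, then*
$$F_G=F_HF_K\ \bmod\ (t-b)^2.\qquad\square$$

A cotree may be deep, so the evaluation has to be balanced. We use the standard technique of heavy paths [18], in the spirit of expression balancing [1] and of the algorithm for trees [5]. A linear time diagonalization of $A+xI$ for a cograph and a fixed number $x$ is given in [10]. We are not aware of an earlier statement of the following bound for the whole polynomial.

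**Corollary 3.** *The characteristic polynomial of an $n$-vertex cograph can be computed from its cotree with $O(n\log^2 n)$ arithmetic operations.*

*Proof.* Let $H$ have $w$ vertices and write $F_H=p+qt$. Multiplication by $F_H$ modulo $(t-b)^2$ has the matrix
$$C(H,b)=\begin{pmatrix}p&-b^2q\\ q&p+2bq\end{pmatrix}.$$
Its entries have degree at most $w$. We call $w$ its *weight*.

First count the leaves of all subtrees of the cotree, in linear time. If $n=1$, then $F_G=\lambda+t$. Otherwise walk from the root to a leaf, always moving to a child with at least as many leaves as its sibling. Let $H_1,\dots,H_{m-1}$ be the cographs of the siblings left aside, from top to bottom, and let $\beta_1,\dots,\beta_{m-1}$ be the labels of their parents. Let $H_m$ be the final leaf, and put $\beta_m=0$. By Theorem 3,
$$F_G=C(H_1,\beta_1)\cdots C(H_m,\beta_m)\,(1,0)^T.\tag{1}$$
The weights of these factors add up to $n$, and each is at most $n/2$.

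A product of consecutive factors of total weight $W$ is computed by the following recursive procedure.

1. Select the first factor $C(H_j,\beta_j)$ at which the running sum of the weights exceeds $W/2$.
2. Recursively compute the product of the factors before it and the product of the factors after it. An empty product is the identity and needs no call.
3. If $H_j$ is a single vertex, then $F_{H_j}=\lambda+t$. Otherwise obtain $F_{H_j}$ by a recursive call on the product (1) formed for $H_j$.
4. Form $C(H_j,\beta_j)$ and multiply the three matrices in order.

Apart from its recursive calls, the procedure takes time $O(W\log(2W))$. This includes the walk in the cotree of $H_j$, which has fewer than $W$ steps. The weights of the recursive calls add up to at most $W$. Hence each level of the recursion has total weight at most $n$ and costs $O(n\log n)$.

The calls in step 2 have weight at most $W/2$. The call in step 3 has some weight $w\le W$, and each of its factors has weight at most $w/2$. So all calls that it makes have weight at most $w/2$. The weight is therefore at least halved every two levels, and there are $O(\log n)$ levels. Finally, $\chi(G,\lambda)$ is the first coordinate of $F_G$. $\square$

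## 6 Open Problems

Fürer [6] asked whether one logarithmic factor can be saved for threshold graphs, and whether similar bounds hold for larger graph classes. Corollary 3 answers the second question for cographs. We have not settled the first question, nor the second for graphs of bounded clique-width in general. For these graphs, it would be interesting to have an analogue of Theorem 3 with one variable for each pair of vertex labels. In the bit model, our upper and lower bounds for threshold graphs still differ by a factor of $\log n$.

## References

1. Brent, R.P.: The parallel evaluation of general arithmetic expressions. J. ACM 21(2), 201–206 (1974)
2. Bürgisser, P., Clausen, M., Shokrollahi, M.A.: Algebraic Complexity Theory. Springer (1997)
3. Chvátal, V., Hammer, P.L.: Aggregation of inequalities in integer programming. Ann. Discrete Math. 1, 145–162 (1977)
4. Cvetković, D.M., Doob, M., Sachs, H.: Spectra of Graphs. Academic Press (1980)
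5. Fürer, M.: Efficient computation of the characteristic polynomial of a tree and related tasks. Algorithmica 68(3), 626–642 (2014)
6. Fürer, M.: Efficient computation of the characteristic polynomial of a threshold graph. arXiv:1503.00617 (2015). Journal version: Theor. Comput. Sci. 657, 3–10 (2017). Our comparisons refer to the arXiv version.
7. Harvey, D., van der Hoeven, J.: Integer multiplication in time $O(n\log n)$. Ann. of Math. 193(2), 563–617 (2021)
8. Henderson, P.B., Zalcstein, Y.: A graph-theoretic characterization of the PV-chunk class of synchronizing primitives. SIAM J. Comput. 6(1), 88–108 (1977)
9. Jacobs, D.P., Trevisan, V., Tura, F.: Computing the characteristic polynomial of threshold graphs. J. Graph Algorithms Appl. 18(5), 709–719 (2014)
10. Jacobs, D.P., Trevisan, V., Tura, F.: Eigenvalue location in cographs. arXiv:1609.04477 (2016)
11. Johnson, C.R., Newman, M.: A note on cospectral graphs. J. Combin. Theory Ser. B 28, 96–103 (1980)
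12. Keller-Gehrig, W.: Fast algorithms for the characteristic polynomial. Theor. Comput. Sci. 36, 309–317 (1985)
13. Lazzarin, J., Márquez, O.F., Tura, F.: No threshold graphs are cospectral. arXiv:1806.07358 (2018)
14. Mahadev, N.V.R., Peled, U.N.: Threshold Graphs and Related Topics. Ann. Discrete Math. 56, North-Holland (1995)
15. Manna, P., Mandal, S., Tura, F.C.: The spectral theory of threshold graphs: a survey. arXiv:2610.22838 (2026). Its Theorem 3.5 quotes a linear time bound for the characteristic polynomial without proof. The bounds stated in [9] are linear space and quadratic time.
16. Pólya, G., Szegő, G.: Problems and Theorems in Analysis II. Springer (1976)
17. Schönhage, A.: Asymptotically fast algorithms for the numerical multiplication and division of polynomials with complex coefficients. In: EUROCAM '82, LNCS 144, pp. 3–15. Springer (1982)
18. Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. J. Comput. Syst. Sci. 26(3), 362–391 (1983)
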